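# Analyzing the Best Case of Co-Training with a Shared Hypothesis Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Co-training without two views is usually explained by the difference between the two learners. In this paper, we determine how much this difference can gain when both learners minimize the empirical risk over one finite space $\mathcal H$ and label large random batches for each other. Let the initial classifiers differ with probability $\Delta\le 1/2$ and err together with probability $z$, and let $k\asymp\ln|\mathcal H|/\ln\ln|\mathcal H|$. We prove that on every instance, under every tie-breaking rule, the expected error in round $t\ge2$ is at least $z+\Omega(\Delta/(k\min\{t,k\}))$. For $T$ rounds, batches polynomial in $2^T$, $k$, $1/\Delta$ and the number of labels suffice for this bound. We also construct instances that attain it as the batch size grows. Thus the largest possible reduction of the error in this setting is a factor $\Theta(k^2)$, and $\Theta(k)$ rounds are necessary and sufficient to reach it.

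## 1 Introduction

*Co-training* [3] lets two learners enlarge each other's training sets with their predictions on unlabeled data. It was designed for data with two views, and there it can boost weak classifiers to arbitrarily small error under conditional independence [3] or, with suitable learners, under expansion [2]. Some variants use one view and two different learners [8, 13].

Wang and Zhou [11] analyzed these variants with a single finite hypothesis space. They gave an upper bound on the error after one round, which decreases to zero as a certain difference between the learners grows. They also showed that a large batch makes a learner imitate its teacher, and inferred that improvement then ends. Later work extends the upper bound to many rounds [9, 12]. These results leave open how much the process can gain on the most favorable instance, and in how many rounds.

Limits are known for related processes. Medvedev et al. [10] proved that, for squared loss and a broad class of training rules, a student's error is at least of the order of the square of its teacher's. Amin et al. [1] gave an instance on which repeated empirical risk minimization stalls on partly self-labeled data. Neither result concerns two interacting learners. We know of no earlier bound on the best-case gain of co-training.

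In this paper, we find this gain up to constant factors, for a shared hypothesis space, randomly selected instances and large batches. With the notation of the abstract, the smallest attainable expected error in round $t\ge 2$ is
$$z+\Theta\Big(\frac{\Delta}{k\min\{t,k\}}\Big).$$
The lower bound holds on every instance, and its limiting value also applies to stopping rules and votes over rounds $t\ge2$. The matching example shows that large batches need not end improvement. The learners first exchange their classifiers, and sampling noise then drives them toward the richest part of the hypothesis space.

Section 2 fixes the notation. Section 3 proves the lower bounds, Section 4 presents the example, and Section 5 concludes.

## 2 Preliminaries

Let $\mathcal H$ be a finite set of classifiers $\mathcal X\to\{-1,+1\}$, and let $k\ge2$ be an integer with $|\mathcal H|\le k^k$. The least such $k$ is of order $\ln|\mathcal H|/\ln\ln|\mathcal H|$. Write $P$ for the distribution on $\mathcal X$ and $h^*$ for the ground truth. Put $d(h,h')=P(h\ne h')$ and $\mathrm{err}(h)=d(h,h^*)$. Sets and classifiers that agree almost everywhere are identified.

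We fix a set $\mathcal L$ of $l$ labeled examples and initial classifiers $f_0,g_0\in\mathcal H$, and put
$$a=\mathrm{err}(f_0),\qquad b=\mathrm{err}(g_0),\qquad \Delta=d(f_0,g_0),\qquad z=\tfrac12(a+b-\Delta).$$
Thus $z$ is the probability that both initial classifiers err. **Throughout, $0<\Delta\le1/2$.** Expectations are over the unlabeled data and the tie-breaking.

Besides Hoeffding's inequality, we use three standard facts [4, 6].

- *Bernstein–Freedman.* A martingale started at zero, with increments bounded by 2 and total conditional variance at most $V$, ends above $\sqrt{2V\lambda}+2\lambda$ in absolute value with probability at most $2e^{-\lambda}$.
- *Khintchine.* For independent uniform signs $\epsilon_i$, we have $\mathbb E|\sum_i c_i\epsilon_i|\ge(\sum_i c_i^2/2)^{1/2}$.
- *Gaussian maxima.* Let $G_1,\dots,G_N$ be centered and jointly Gaussian. If all differences have variance at least $\sigma^2$, then $\mathbb E\max G_i\ge c\sigma\sqrt{\ln N}$ for an absolute $c>0$ (Sudakov). If all $G_i$ have variance at most $\sigma^2$, then $\Pr[\max G_i\le\mathbb E\max G_i-y]\le e^{-y^2/(2\sigma^2)}$.

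## 3 Main Results

We study the process of [11] with random selection, as in [12].

**Co-Training Process:** *Both training sets start as $\mathcal L$. In round $t=0,1,\dots$, each learner receives $u$ fresh independent instances from $P$ and keeps them. The batch of learner 1 is labeled by $g_t$, and that of learner 2 by $f_t$. Then $f_{t+1}$ and $g_{t+1}$ minimize the number of mistakes over $\mathcal H$ on the respective training sets. Ties are broken by any rule that does not see future batches.*

We also write $h_1^t=f_t$ and $h_2^t=g_t$. Rounds $2j$ and $2j+1$ form *stage* $j$. Define
$$\Omega_j=\{f_{2j}\ne g_{2j}\},\qquad o_j(h)=P(\{h\ne f_{2j}\}\setminus\Omega_j),\qquad O_j=\sum_{i<j}o_i,\qquad J_j=\{h\in\mathcal H:o_j(h)=0\}.$$
The basic identity is
$$d(h,f_{2j})+d(h,g_{2j})=P(\Omega_j)+2o_j(h).\tag{1}$$
Let $S(h)=\{x\in\Omega_0:h(x)\ne h^*(x)\}$. Then $\mathrm{err}(h)$ is within $o_0(h)$ of $z+P(S(h))$.

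The *ideal risk* $R_{v,j}(h)$ counts the mistakes of $h$ on the first $2j$ batches of learner $v$, after each batch of round $2i+1$ has been relabeled by $h_v^{2i}$. So stage $i$ contributes one batch labeled by $f_{2i}$ and one labeled by $g_{2i}$.

For a horizon $T\ge2$, put $\Gamma=2^T(k+l)/\Delta$. We write $\tilde O(y)$ for a quantity bounded in absolute value by $(\Gamma\ln u)^{C}y$, with $C$ an absolute constant.

The first lemma says that the learners exchange classifiers in odd rounds and keep the labels on which they agree. Such exchanges are familiar from fictitious play [7].

**Lemma 1.** *Let $u\ge3$. With probability at least $1-1/u$, the following hold for all rounds up to $T$.*

*(a) $d(f_{2j+1},g_{2j})$ and $d(g_{2j+1},f_{2j})$ are $\tilde O(1/u)$.*

*(b) $h_v^{2j}$ minimizes $R_{v,j}$ over $\mathcal H$ up to an additive $\tilde O(1)$.*

*(c) $o_i(h_v^t)=\tilde O(u^{-1/2})$ whenever $t\ge2i$.*

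*Proof.* Let $\kappa=\ln(4Tu|\mathcal H|^3)$, and let $\hat d$ be the empirical difference on a batch. By Bernstein's inequality, with probability at least $1-1/u$, each of the $2T$ batches satisfies
$$|\hat d(h,y)-\hat d(h',y)-d(h,y)+d(h',y)|\le\sqrt{2d(h,h')\kappa/u}+2\kappa/u\tag{2}$$
for all $h,h',y\in\mathcal H$. In particular $\hat d\le2d+3\kappa/u$.

Let $\beta_j=\sum_{i<j}[d(f_{2i+1},g_{2i})+d(g_{2i+1},f_{2i})]$. The functions $\sum_{t<2j}d(\cdot,g_t)$ and $\sum_{t<2j}d(\cdot,f_t)$ differ by at most $\beta_j$ everywhere. Put $x=d(f_{2j+1},g_{2j})$. Learner 1 weakly prefers $f_{2j+1}$ to $g_{2j}$ after $2j+1$ batches. If $j\ge1$, learner 2 has the opposite weak preference after $2j$ batches. Adding these inequalities and using (2) gives
$$x\le2\beta_j+2l/u+2T\big(\sqrt{2x\kappa/u}+2\kappa/u\big).$$
Hence $x\le4\beta_j+\rho$, where $\rho=(4l+16T^2\kappa)/u$. By symmetry $\beta_{j+1}\le9\beta_j+2\rho$, so $\beta_j\le9^j\rho/4$. This proves (a).

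By (a) and $\hat d\le2d+3\kappa/u$, the relabeling changes $\tilde O(1)$ labels. Dropping $\mathcal L$ changes each count by at most $l$. This proves (b).

For (c), compare $h_v^{2j}$ with $h_v^{2j-2}$, for which $o_{j-1}$ vanishes. By (b), (1) and (2),
$$O_j(h_v^{2j})\le O_{j-1}(h_v^{2j-2})+\tilde O(u^{-1/2}).$$
Summing handles the even rounds, and (a) handles the odd ones. □

Now we state the lower bound.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Suppose $|\mathcal H|\le k^k$, $0<\Delta\le1/2$, $T\ge2$ and $u\ge(2^T(k+l)/\Delta)^C$. Then, for $v=1,2$ and $2\le t\le T$,*
$$\mathbb E\,\mathrm{err}(h_v^t)\ge z+\frac{c\Delta}{k\min\{t,k\}}.\tag{3}$$
*Moreover,*
$$\mathbb E\,P\big(f_t\ne h^*\text{ and }g_t\ne h^*\text{ for all }2\le t\le T\big)\ge z+\frac{c\Delta}{k^2}.\tag{4}$$

*Proof.* Taking $C$ large makes every $\tilde O(u^{-1/4})$ term below smaller than any prescribed constant multiple of $\Delta/k^2$.

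Consider $u$ independent pairs of instances, with one member of each pair labeled by $f_0$ and the other by $g_0$. Let $R(h)$ be the number of mistakes of $h$ on this sample, minus $u\Delta$. By (1), $\mathbb ER(h)=2u\,o_0(h)$. Let $\hat h$ be the first minimizer of $R$ in a fixed order of $\mathcal H$, and put
$$\phi(u)=-\mathbb E\min_{\mathcal H}R,\qquad w=\frac{\phi(u)}{\sqrt{u\Delta}},\qquad\eta=\frac{\mathbb EP(S(\hat h))}{\Delta}.$$
Since $\mathbb ER(f_0)=0$, we have $0\le\phi(u)\le\mathbb E\max_{\mathcal H}|R-\mathbb ER|=\tilde O(\sqrt u)$.

*Step 1: almost-minimizers are close.* Caponnetto and Rakhlin [5] proved stability results of this kind for Donsker classes. We give a direct argument with the dependence on $k$ that we need.

Let $s=\tilde O(1)$ be the tolerance in Lemma 1(b). Among the classifiers with $R\le\min R+s$, choose $h,h'$ to maximize $x=P(S(h)\triangle S(h'))$. Put $o=o_0(h)+o_0(h')$. Comparison with $f_0$ gives $2u\,o_0(h)\le s+2\max|R-\mathbb ER|$, and likewise for $h'$. So $\mathbb Eo=\tilde O(u^{-1/2})$.

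Add $n=\lceil\sqrt u\rceil$ fresh pairs, with centered risk $R'$. The average risk on $u+n$ pairs is the mean of the average risks on all $u$-subsets. Hence $\phi(u+n)/(u+n)\le\phi(u)/u$, and $\phi(u+n)-\phi(u)\le n\phi(u)/u=\tilde O(1)$. On the other hand,
$$\min(R+R')\le\min R+s+\tfrac12\big(R'(h)+R'(h')\big)-\tfrac12|R'(h)-R'(h')|.$$
Taking expectations,
$$\tfrac12\mathbb E|R'(h)-R'(h')|\le s+n\,\mathbb Eo+\phi(u+n)-\phi(u)=\tilde O(1).$$

Condition on the first $u$ pairs. Let $Y_i$ be the difference of the losses of $h$ and $h'$ on the $i$-th fresh instance labeled by $f_0$, and let $Y_i'$ be an independent copy. We have $\Pr[Y_i\ne0]\ge x$ and $\Pr[Y_i=0]\ge1/2-o$. So $\pi=\Pr[Y_i\ne Y_i']\ge x-o$. With $B\sim\mathrm{Bin}(n,\pi)$, symmetrization and Khintchine's inequality give
$$\mathbb E|R'(h)-R'(h')|\ge\tfrac12\mathbb E\Big|\sum_i(Y_i-Y_i')\Big|\ge\frac{\mathbb E\sqrt B}{2\sqrt2}\ge\frac{\pi\sqrt n-1}{2\sqrt2}.$$
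The last step uses $\mathbb E|\sqrt B-\sqrt{n\pi}|\le1$. Therefore $\mathbb Ex=\tilde O(u^{-1/4})$.

The ideal samples of the two learners in stage 0 are independent copies of the sample above. Let $\hat h_1,\hat h_2$ be their first minimizers. By Lemma 1(b),
$$\mathbb EP\big(S(h_v^2)\triangle S(\hat h_v)\big)=\tilde O(u^{-1/4}).\tag{5}$$
With $p(y)=\Pr[y\in S(\hat h)]$, independence and the Cauchy–Schwarz inequality give
$$\mathbb EP\big(S(\hat h_1)\cap S(\hat h_2)\big)=\int_{\Omega_0}p^2\,dP\ge\Delta\eta^2.$$
Together with (5) and Lemma 1(c) for $i=0,1$, this shows that the left side of (4) is at least
$$z+\Delta\eta^2-\tilde O(u^{-1/4}).\tag{6}$$

*Step 2: if $w$ is small, $\eta$ is large.* We show that
$$\eta\ge c'e^{-C'w^2}\tag{7}$$
for absolute constants $c',C'>0$. Since $S(f_0)$ and $S(g_0)$ partition $\Omega_0$, we may assume $P(S(f_0))\ge\Delta/2$.

Put $n=200(w+1)\sqrt{u\Delta}=\tilde O(\sqrt u)$. Replace each instance labeled by $f_0$, independently with probability $n/u$, by a draw from $P(\cdot\mid S(f_0))$, also labeled by $f_0$. This leaves $R(f_0)$ unchanged. If $P(S(h))\le\Delta/16$ and $o_0(h)\le1/8$, one replacement raises $R(h)$ in expectation by at least $\frac78-(\frac12+\frac18)=\frac14$.

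By Markov's and Hoeffding's inequalities, the following hold together with probability at least $0.8$.

- Before the replacements, $R(f_0)-\min R\le10w\sqrt{u\Delta}$.
- Before the replacements, $R(h)-R(f_0)\ge u/8$ for every $h$ with $o_0(h)>1/8$.
- There are between $n/2$ and $2n$ replacements.
- The replacements raise $R(h)$ by at least $n/16$ for every $h$ with $P(S(h))\le\Delta/16$ and $o_0(h)\le1/8$.

Since $n/16>10w\sqrt{u\Delta}$ and $2n<u/8$, on this event $f_0$ beats every $h$ with $P(S(h))\le\Delta/16$ on the modified sample.

The likelihood ratio of the modified sample to the original one has second moment at most $(1+2n^2/(u^2\Delta))^u\le e^{2n^2/(u\Delta)}$. By the Cauchy–Schwarz and Markov inequalities,
$$0.8^2\le e^{2n^2/(u\Delta)}\Pr[P(S(\hat h))>\Delta/16]\le16\eta\,e^{80000(w+1)^2}.$$
This proves (7).

*Step 3: if $w$ is large, the error sets shrink slowly.* Fix $v$. Let $h^\circ$ equal $h^*$ on $\Omega_0$ and $f_0$ elsewhere; it need not lie in $\mathcal H$. Then $d(h,h^\circ)=P(S(h))+o_0(h)$.

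From each stage's contribution to $R_{v,j}(h)-R_{v,j}(h^\circ)$, subtract its conditional expectation given the start of that stage. Call the resulting martingale $N_j(h)$. By (1), $Q_j=2uO_j+N_j$ differs from $R_{v,j}$ by a quantity independent of $h$. Also $\mathbb E\min_{\mathcal H} Q_1=-\phi(u)$.

The classifier $h_v^{2j}$ is determined before the batches of stage $j$ are drawn, and $o_j(h_v^{2j})=0$. Hence $\mathbb EQ_{j+1}(h_v^{2j})=\mathbb EQ_j(h_v^{2j})$. We apply Lemma 1(b) at each stage; its failure event costs at most $T$ in expectation each time. For $2\le 2j\le T$, this gives
$$\mathbb EN_j(h_v^{2j})\le\mathbb EQ_j(h_v^{2j})\le-\phi(u)+\tilde O(1).$$

By Freedman's inequality and a union bound, there is a random $\Lambda\ge0$ with $\mathbb E\Lambda\le\ln(2|\mathcal H|)+1\le3k\ln k$ such that
$$|N_j(h)|\le2\sqrt{ju\,d(h,h^\circ)\Lambda}+2\Lambda\qquad\text{for all }h\in\mathcal H.$$
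Substitute $h=h_v^{2j}$, and apply the Cauchy–Schwarz inequality and Lemma 1(c). We obtain
$$\mathbb EP(S(h_v^{2j}))\ge\frac{w^2\Delta}{24jk\ln k}-\tilde O(u^{-1/2}).\tag{8}$$
By Lemma 1(a), the same bound holds for round $2j+1\le T$.

*Step 4: combining the cases.* If $w^2\le\ln k/(2C')$, then (7) gives $\eta\ge c'/\sqrt k$. So (6) is $z+\Omega(\Delta/k)$, which implies both (3) and (4).

Otherwise, (8) and Lemma 1(c) give $\mathbb E\,\mathrm{err}(h_v^t)\ge z+\Omega(\Delta/(kt))$ for $2\le t\le k$. Also, (8) with $j=1$ and (5) give $\eta=\Omega(1/k)$. Then (6) proves (4), and (4) proves (3) for $t>k$. □

Since $z+\Delta\ge\max\{a,b\}$, Theorem 1 limits the reduction of the error to a factor $O(k^2)$. Inequality (4) applies to every output that follows the classifiers of rounds $2,\dots,T$ where they are unanimous. This includes weighted votes, and stopping rules that know the true errors.

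Large batches are also the regime of Theorem 1 in [11]. That theorem assumes $\ln(|\mathcal H|/\delta)\le e\sqrt[M]{M!}-M$, where $M=ua_0$ and $a_0$ bounds $a$. Stirling's bound makes the right side at most $2+\frac12\ln M$, so $M\ge e^{-4}(|\mathcal H|/\delta)^2$. The bound in [11] gives an improvement only if $d(f_0,g_1)>a_0$, and Lemma 1(a) excludes this for large $u$. Any gain therefore comes from later rounds.

For a fixed instance, the horizon can be removed.

**Theorem 2.** *Fix $\mathcal H,P,\mathcal L,f_0,g_0$ with $0<\Delta\le1/2$. With probability tending to one as $u\to\infty$, we have simultaneously for all $j\ge0$*
$$f_{2j+1}=g_{2j},\qquad g_{2j+1}=f_{2j},\qquad f_{2j+2},g_{2j+2}\in J_j.\tag{9}$$
*Consequently, for all sufficiently large $u$, inequalities (3) and (4) hold with $T=\infty$ and with $c/2$ in place of $c$.*

*Proof.* The quantities in Lemma 1(a) and (c) take finitely many values. So (9) holds up to any fixed horizon with probability tending to one. While it holds, the sets $J_j$ and $\Omega_j$ are nested and decreasing.

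Suppose $f_{2j}=g_{2j}=h$. With probability tending to one, each of the next two batches contradicts every other member of $\mathcal H$. Then $h$ is the unique minimizer for both learners forever. It therefore suffices to show, for each $\delta>0$, that the learners coincide by some fixed stage with limiting probability at least $1-2\delta$.

Let $\nu_{v,t}(h)$ be the number of mistakes of $h$ on batch $t$ of learner $v$, minus its conditional mean. Put $\alpha=\sqrt{|\mathcal H|/\delta}$. By Chebyshev's inequality, with probability at least $1-\delta$,
$$|\nu_{v,t}(h)|\le\alpha(t+1)\sqrt u\qquad\text{for all }v,t,h.\tag{10}$$
Let $d_0$ be the least positive distance in $\mathcal H$, and put $\gamma=(2\sqrt{|\mathcal H|}+1)/d_0$.

Consider a window of stages $j,\dots,j'-1$ whose number of rounds $W=2(j'-j)$ satisfies $\sqrt W>8\alpha j^2+1$. Put $h_0=f_{2j}$. For a batch in the window labeled by $y$, let $\psi=yh_0$ on $\Omega_j$, and let $\psi$ be constant elsewhere so that $\int\psi\,dP=0$. If $P(\Omega_j)>1/2$, put $\psi=0$ instead. Then $|\psi|\le1$.

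Tilt the distribution of each such batch by the density $1+\vartheta\psi$, where $\vartheta=\gamma/\sqrt{Wu}$. Under the tilt, $\nu_{v,t}(h)$ has conditional mean $u\vartheta\int_{h\ne y}\psi\,dP$. Let $E$ be the event that, for all $v$ and $h$, the sum of the $\nu_{v,t}(h)$ over the window is within $\sqrt{|\mathcal H|Wu}$ of the sum of these means. By Chebyshev's inequality, $E$ has probability at least $1/2$ under the tilt. The likelihood ratio has second moment at most $(1+\vartheta^2)^{2Wu}\le e^{2\gamma^2}$. So without the tilt, and given any past, $E$ has probability at least $e^{-2\gamma^2}/4$.

Now assume $E$, (10), and (9) up to round $2j'$. For $h,y\in J_j$,
$$\int_{h\ne y}\psi\,dP=d(h,h_0)-d(y,h_0).$$
So for each $h\in J_j\setminus\{h_0\}$, the noise in the window favors $h_0$ over $h$ by at least $(\gamma d_0-2\sqrt{|\mathcal H|})\sqrt{Wu}=\sqrt{Wu}$. The earlier noise and $\mathcal L$ offset at most $8\alpha j^2\sqrt u+l$, which is smaller when $u>l^2$. By (1), the sum of the conditional means is the same for all members of $J_{j'-1}$. Thus either $h_0\notin J_{j'-1}$, so that $J_{j'}\subsetneq J_j$, or $f_{2j'}=g_{2j'}=h_0$.

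Take enough consecutive windows that at least $|\mathcal H|$ of their events $E$ occur with probability at least $1-\delta$. Their number and lengths do not depend on $u$. The set $J_j$ cannot shrink $|\mathcal H|$ times, so the learners coincide. This proves (9).

Under (9), all later classifiers err wherever $f_2$ and $g_2$ both do. The last assertion follows from Theorem 1 with $T=k$. □

## 4 A Matching Example

The lower bound is attained for every $k$ and $t$, and for all feasible initial errors up to $1/2$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $k,t\ge2$, $0\le a,b\le1/2$, $0<\Delta\le1/2$ and $|a-b|\le\Delta\le a+b$. There are $P$, a space with $|\mathcal H|\le k^k$, and $h^*,f_0,g_0\in\mathcal H$ with these values of $a,b,\Delta$ such that, for each fixed $\mathcal L$, all sufficiently large $u$ and every tie-breaking rule,*
$$\mathbb E\sup_{t'\ge t,\ v}\mathrm{err}(h_v^{t'})\le z+\frac{C\Delta}{k\min\{t,k\}}.$$

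In the example, each learner first confines its errors to one of about $k$ groups. It then shrinks its error set one component at a time. The staggering prevents either learner from being drawn into the other's group, which could preserve a large common error.

### 4.1 Configuration

Let $P$ be uniform on $[0,1)$ and let $h^*\equiv-1$. Put $\Omega_0=[0,\Delta)$ and $Z=[\Delta,\Delta+z)$. For $S\subseteq\Omega_0$, let $h_S$ be positive exactly on $S\cup Z$. Let $h^\dagger$ be positive exactly on $\Omega_0$.

Cut $\Omega_0$ into $q$ equal intervals, called *groups*. Let $S_f$ consist of the initial fraction $(a-z)/\Delta$ of every group, and let $S_g=\Omega_0\setminus S_f$. Set $f_0=h_{S_f}$ and $g_0=h_{S_g}$.

If $k$ is below a fixed constant, take $q=1$ and $\mathcal H=\{h^*,h^\dagger,f_0,g_0\}$. Theorem 2 gives error at most $z+\Delta$ with probability tending to one, which suffices. So assume $k$ is large.

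We use absolute constants $c_1,m_0,C_1,\bar r,C_2,C_3,C_4$, chosen in this order. Put $q=\lfloor k/C_4\rfloor$. For an integer $1\le m\le q$, put
$$n=\lceil C_3q\ln q\rceil,\qquad m_r=m_0\,m\,4^r\quad(1\le r\le\bar r),\qquad K=\lceil C_1m_{\bar r}\rceil\le C_2m.$$

Cut each group into $\bar r$ equal *components*. In component $r$ we define two kinds of *options*, in the same way in every group.

- Cut the component into $n$ equal blocks, each with two equal pieces. A *coarse option* takes one piece from each block. Its measure is $\mu=\Delta/(2q\bar r)$.
- Cut each coarse option into $\lceil n/\log_2m_r\rceil$ equal blocks, each with $m_r$ equal pieces. A *fine option* takes one piece from each of these blocks. Its measure is $\mu/m_r$.

The space $\mathcal H$ consists of $h^*,h^\dagger,f_0,g_0$ and all $h_S$ for which $S$ is a union of one option from each component of a single group. A component has at most $2^n(1+2^nm_r)\le2^{4n}$ options. Hence $|\mathcal H|\le q2^{4n\bar r}+4\le k^k$ when $C_4$ is large.

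### 4.2 Proof of Theorem 3

*Scores.* For learner $v$ and $S\subseteq\Omega_0$, let $\sqrt u\,G_v(S)$ be the number of positive examples minus the number of negative examples in $S$, in the ideal sample of stage 0. Put
$$G_{v,j}(S)=u^{-1/2}\sum_{1\le i<j}\big(n_{v,2i+1}(S)-n_{v,2i}(S)\big),$$
where $n_{v,t}(S)$ counts the instances of batch $t$ of learner $v$ that lie in $S$. Call $G_v+G_{v,j}$ the *own score* at stage $j$, and $G_v-G_{v,j}$ the *cross score*. Both are additive in $S$ and depend only on the instances of learner $v$.

Suppose that on $S$, for all $1\le i<j$, the classifier $h_v^{2i}$ is positive and $h_{3-v}^{2i}$ is negative. Then $R_{v,j}(h_\emptyset)-R_{v,j}(h_S)$ is $\sqrt u$ times the own score of $S$. With the signs reversed, it is $\sqrt u$ times the cross score.

As $u\to\infty$, the finitely many scores with $j\le K$ converge jointly to centered Gaussian variables. Different learners and different stages contribute independently. One stage contributes variance at most $2P(S)$ to a score of $S$. It contributes variance at least $P(S\triangle S')$ to the difference between the scores of $S$ and $S'$, because $\Delta\le1/2$. In particular, ties have probability zero in the limit. The set $\mathcal L$ shifts comparisons by at most $l/\sqrt u$. We may therefore compute limiting probabilities with the Gaussian scores, and ignore $\mathcal L$ and the tie-breaking.

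*Solo trajectories.* Among the unions of coarse options that occur in $\mathcal H$, let $A_v^1=\bigcup_rA_{v,r}^1$ maximize $G_v$. For $2\le j\le K$, let $A_{v,r}^j$ be the option contained in $A_{v,r}^{j-1}$ with the largest own score at stage $j$. Put $A_v^j=\bigcup_rA_{v,r}^j$. Each component changes at most once, from coarse to fine.

These sets depend only on the instances of learner $v$. By symmetry, $A_1^1$ and $A_2^1$ lie in the same group with probability $1/q$.

*A typical event.* Put $\theta=\sqrt{n\mu}$ and $\varepsilon=\min\{c_1/4,1/\bar r\}$. For a small absolute $c_1\le1$ and a large $C_3$, we claim that the following hold with probability $1-O(q^{-2})$, for all $v,r$ and $j\le K$.

1. Both scores of every option $S$ at stage $j$ are at most $4\sqrt{jnP(S)}$ in absolute value.
2. Every component has a coarse option with $G_v\ge c_1\theta$. Also, $G_v<c_1\theta$ on $\emptyset$, $\Omega_0$, $S_f$ and $S_g$.
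3. Some fine option inside $A_{v,r}^1$ has $G_{v,j}\ge c_1\theta\sqrt{(j-1)/m_r}$.
4. Each of the following is at most $\varepsilon\theta$ in absolute value:
   - $G_{v,j}(A_{v,r}^1)$;
   - $G_{v,j}(F)-G_{v,i}(F)$, if component $r$ switched to the fine option $F$ at stage $i\le j$;
   - the cross score of learner $v$ at stage $j\ge2$ on $A_{3-v,r}^{j-1}$.

Each of the $O(q^22^{4n})$ bounds in item 1 fails with probability at most $2e^{-4n}$.

For the lower bounds in items 2 and 3, consider $p$ blocks, each with $m'$ pieces of measure $\omega$, where $p\log_2m'\ge n$. Consider the noise from $i$ stages. By Sudakov's inequality, choosing the best piece in each block gives expected score
$$\Omega\big(p\sqrt{i\omega\ln m'}\big)=\Omega\big(\sqrt{in\,p\omega}\big).$$
Every choice has variance at most $2ip\omega$. So the maximum is at least half its mean, except with probability $e^{-\Omega(n)}$. Apply this with $(i,p\omega)=(1,\mu)$ and $(j-1,\mu/m_r)$. For the second application, note that $A_{v,r}^1$ is independent of $G_{v,j}$.

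The remaining bounds in item 2 follow from $\theta^2/\Delta\ge C_3\ln q/(2\bar r)$.

Each of the $O(q)$ variables in item 4 uses noise independent of the choice of the set and of the switching time. Conditionally, it is a centered Gaussian with variance at most $2K\mu$. Its bound therefore fails with probability at most $2e^{-\varepsilon^2n/(4K)}\le2q^{-\varepsilon^2C_3/(4C_2)}$. This proves the claim.

*The trajectories on this event.* Choose an integer $m_0>16/c_1^2$. By item 1, fine options have $|G_v|<c_1\theta$. So $A_v^1$ maximizes $G_v$ over all of $J_0$, and $c_1\theta\le G_v(A_{v,r}^1)\le4\theta$.

By item 4, the own score of $A_{v,r}^1$ stays between $3c_1\theta/4$ and $5\theta$. A switch can only raise the score, and afterwards the score falls by at most $c_1\theta/4$. Hence
$$\text{the own score of }A_v^j\text{ at stage }j\text{ is at least }\bar rc_1\theta/2.\tag{11}$$
By item 3, some fine option inside $A_{v,r}^1$ has own score at least $c_1\theta\sqrt{(j-1)/m_r}-\theta$. With $C_1=40/c_1^2$, this exceeds $5\theta$ once $j\ge C_1m_r$. So $A_{v,r}^j$ is fine from then on. In particular, all components of $A_v^K$ are fine.

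Next we bound the cross score of learner $v$ at stage $j\ge2$ on any union of options, one per component, inside $A_{3-v}^{j-1}$. The components that are left unchanged contribute at most $\bar r\varepsilon\theta\le\theta$ in total. Component $r$ can be changed only if it is still coarse, which forces $j\le2C_1m_r$. It then contributes at most $4\theta\sqrt{j/m_r}$. These bounds form a geometric sequence with ratio $1/2$, so the cross score is at most
$$\theta\big(1+8\sqrt{2C_1}\big).\tag{12}$$
Choose $\bar r$ so that (12) is smaller than $\bar rc_1\theta/2$.

*The process follows the solo trajectories.* Assume also (9), and that $A_1^1$ and $A_2^1$ lie in different groups. We show by induction that $h_v^{2j}=h_{A_v^j}$ for $1\le j\le K$. The case $j=1$ was proved above.

At stage $j\ge2$, the learner chooses from $J_{j-1}$. This set consists of the $h_S\in\mathcal H$ with $S\subseteq A_1^{j-1}\cup A_2^{j-1}$. Each nonempty set occurring in $\mathcal H$ either lies in one group or meets all $q\ge3$ groups. So $S$ is empty or lies inside one of the two sets.

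Inside its own set, learner $v$ maximizes the own score, and the maximizer is $A_v^j$. By (11) and (12), this beats the empty set and every candidate inside the other learner's set. This completes the induction.

*The error.* By (9), the error set of every later classifier lies in the union of the two current error sets. With limiting probability $1-1/q-O(q^{-2})$, all errors from round $2K$ on are therefore at most
$$z+2\bar r\mu/m=z+\Delta/(qm).$$
With limiting probability $1-O(q^{-2})$, all errors from round 2 on are at most $z+\Delta/q$, whether or not the groups differ. With limiting probability one, they are at most $z+\Delta$.

Thus, for large $u$, the expected supremum is $z+O(\Delta/q)$ from round 2 on. From round $2K$ on, it is $z+O(\Delta/(qm)+\Delta/q^2)$. Take $m=\min\{q,\lfloor t/(2C_2)\rfloor\}$ if $t\ge2C_2$, and $m=1$ otherwise. Since $q=\Theta(k)$, the theorem follows. □

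### 4.3 Further Discussion

In the example, $f_0$ and $g_0$ minimize the empirical risk on $\mathcal L$ whenever $\mathcal L$ misses $\Omega_0\cup Z$. For a random $\mathcal L$ this has probability at least $1-l(a+b)$. The gain factor does not depend on the scale of $a$ and $b$. With $a=b=\Delta/2$ and $t=k$, the expected error falls from $a$ to $O(a/k^2)$.

The proofs of Theorems 1 and 2 use neither $h^*\in\mathcal H$ nor the correctness of the labels in $\mathcal L$. Applying them to $-h^*$ gives, under the same conditions,
$$\mathbb E\,\mathrm{err}(h_v^t)\le z+\Delta-\Omega\Big(\frac{\Delta}{k\min\{t,k\}}\Big).$$
This bound is attained too. In the example, take $h^\dagger$ as the ground truth. This interchanges $a$ and $b$, and every $h_S$ then has error $z+\Delta-P(S)$.

If $\mathcal L$ misses $\Omega_0$, the two ground truths produce identical runs. For $a=b=\Delta/2$ and $t=k$, one run divides the error by $\Omega(k^2)$ and the other nearly doubles it. No stopping rule based on the observed differences can tell them apart.

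The shared hypothesis space is essential. Suppose the learners use $\{h^*,f_0\}$ and $\{h^*,g_0\}$, where $f_0$ and $g_0$ have disjoint error sets. Then one large batch brings both learners to $h^*$.

In summary, for a shared space, large random batches and $\Delta\le1/2$:

- The initial difference $\Delta$ is the width of the interval of possible outcomes, which is centered at $(a+b)/2$.
- In round $t\ge2$, the expected error can come within $\Theta(\Delta/(k\min\{t,k\}))$ of either end of this interval, and no closer.
- The best case improves for $\Theta(k)$ rounds. After that, it improves by at most a constant factor.

## 5 Conclusion

We have determined, up to constant factors, the best-case learning curve of co-training with one finite hypothesis space, large random batches and initial difference at most $1/2$. The error can be reduced by a factor of order $(\ln|\mathcal H|/\ln\ln|\mathcal H|)^2$, and by no more. Reaching this factor takes on the order of $\ln|\mathcal H|/\ln\ln|\mathcal H|$ rounds.

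Our results do not cover small batches or confidence-based selection. The batch size in Theorem 1 grows exponentially with the horizon, and Theorems 2 and 3 give no explicit batch size. Whether batches polynomial in $k$, $l$ and $1/\Delta$ suffice for all rounds at once remains open.
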